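# Minimax-Optimal Best-of-Both-Worlds Linear Contextual Bandits with an Unknown Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed linear contextual bandits with $m$-dimensional features and i.i.d. contexts, where the losses may be stochastic, corrupted, or adversarial. Existing best-of-both-worlds (BoBW) algorithms need access to the context distribution and a regularity condition on it, such as an eigenvalue bound. We give a polynomial-time algorithm, `BoBW-BlockFTRL`, that needs neither. Against an oblivious adversary, its regret over $T$ rounds is
$$O\Big(\min\Big\{\sqrt{mT\log K},\ \ \frac{D}{\Delta_*}+\sqrt{\frac{CD}{\Delta_*}}\Big\}\Big),\qquad D=O\big(m\log(KT)\log T\big),$$
where $\Delta_*$ is the gap and $C$ is the corruption level. The first bound is minimax optimal up to a constant. It improves the best polynomial-time bound without a context simulator by a factor of $m$ and answers an open question of van Erven, Mayo, Olkhovskaya and Wei. If there are finitely many contexts, each of probability at least $1/L$, then $D$ improves to $O(m\log(KL)\log T)$, where the previous bound was of order $mL\sqrt K\log T$. When a simulator is available, all these bounds also hold against adaptive adversaries.

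## 1 Introduction

We consider regret minimization in linear contextual bandits. In each round, a decision-maker sees a context drawn from a fixed distribution and selects one of $K$ arms. It then observes a loss whose mean is linear in a feature vector of the context and the arm.

The coefficient vector is constant in a stochastic environment and changes arbitrarily in an adversarial one. A BoBW algorithm (Bubeck and Slivkins, 2012) has polylogarithmic regret in the first case and about $\sqrt T$ regret in the second, without being told which case holds. Kato and Ito (2023) gave such an algorithm for linear contextual bandits. Its regret is $O(\log^3T/\Delta_*)$ and $O(\sqrt T\log^2T)$ in the two cases. It requires the context distribution to be known, and its bounds grow with $1/\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of the second-moment matrix of the contexts. They asked whether the distribution can be dispensed with and whether the bounds can be tightened.

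For an unknown distribution, even the purely adversarial problem has been unsettled. In the June 2026 version of their paper, van Erven et al. (2025) list as open whether regret $\widetilde O(\min\{m\sqrt T,\sqrt{mT\log K}\})$ is attainable in $\mathrm{poly}(m,K,T)$ time without a simulator. We answer these questions with one algorithm.

### 1.1 Main Contribution

Section 2 states the problem for general features in $\mathbb R^m$. The model of Kato and Ito (2023), with $d$-dimensional contexts and one coefficient vector per arm, is the case $m=dK$.

Section 3 presents `BoBW-BlockFTRL`. It runs Follow-the-Regularized-Leader (FTRL) at every context and divides time into blocks. Within a block the policy keeps changing, but the recorded features are made i.i.d., and losses are estimated by least squares on the block's own data. A sample of size $n$ determines a covariance matrix only to accuracy of order $n^{-1/2}$. Nevertheless, exchangeability shows that our estimate of the mean loss has average bias $O(m/n)$ for every distribution, even when the coefficients change in every round.

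Section 4 shows that each block costs $O(m)$ regret and then counts the blocks. This gives three results.

1. In adversarial environments, the regret is $O(\sqrt{mT\log K})$, with no factor of $\log T$.
2. Under a self-bounding constraint, the regret is $O(D/\Delta_*+\sqrt{CD/\Delta_*})$ with $D=O(m\log(KT)\log T)$, for every context distribution. To our knowledge, this is the first BoBW guarantee for this problem that needs no access to the distribution. We also obtain a bound under a margin condition.
3. For finitely many contexts of probability at least $1/L$, we obtain $D=O(m\log(KL)\log T)$.

Without a simulator we assume an oblivious adversary, as van Erven et al. (2025) do. With a simulator we allow an adaptive one, so the setting of Kato and Ito (2023) is covered in full. In that setting we remove the dependence on $\lambda_{\min}$, a factor $\log T$ from the stochastic bound, and a factor $\log^2T$ from the adversarial bound.

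### 1.2 Related Work

Table 1 lists the closest results. Neu and Olkhovskaya (2020) introduced the adversarial problem with a known distribution. Dai et al. (2023) obtained a nearly optimal rate with a simulator. Liu et al. (2023) and van Erven et al. (2025) removed the simulator, at a polynomial cost in $m$.

Ito (2024) showed that the minimax regret with $S$ contexts is of order $\sqrt{mT\log(K\min\{1,S/m\})}$. Our adversarial bound is therefore optimal over unrestricted context spaces when $K$ is at most exponential in $m$ and $T$ is large. In the special model with $m=dK$, it is within $\sqrt{\log K}$ of the $\Omega(\sqrt{dKT})$ lower bound of Zierahn et al. (2023).

**Table 1.** Orders of regret. Rows containing $d$ concern the model with $m=dK$. Terms involving an eigenvalue-type parameter are omitted from the row of Kato and Ito (2025).

| Reference | Requirement | Stochastic (times $1/\Delta_*$) | Adversarial |
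|---|---|---|---|
| Kato and Ito (2023) | known distribution | $D_0=K\big(d\log K+\frac{\log T}{\lambda_{\min}}\big)\log(KT)\log T$ | $\sqrt{TD_0\log(KT)}$ |
| Kuroki et al. (2024), FTRL | simulator | $K\big(d+\frac{\log T}{\lambda_{\min}}\big)\log(KT)\log T$ | $\sqrt{TK\big(d+\frac{\log T}{\lambda_{\min}}\big)\log T\log K}$ |
| Kuroki et al. (2024), reduction | known covariance | $K^2\big(d+\frac1{\lambda_{\min}}\big)^2\log K\log T$ | $K\big(d+\frac1{\lambda_{\min}}\big)\sqrt{T\log K}$ |
| Kato and Ito (2025) | known covariances, finite support | $mL\sqrt K\log T$ | $\sqrt{mT\sqrt K}$ |
| Dai et al. (2023) | simulator | – | $\widetilde O(\sqrt{mT\log K})$ |
| Liu et al. (2023) | none | – | $\widetilde O(m^2\sqrt T)$, or $\widetilde O(m\sqrt T)$ in time $T^{\Omega(m)}$ |
| van Erven et al. (2025) | none | – | $\widetilde O(\min\{m^2\sqrt T,\sqrt{m^3T\log K}\})$ |
| **This paper** | none | $m\log(KT)\log T$ | $\sqrt{mT\log K}$ |
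| **This paper** | finite support | $m\log(KL)\log T$ | $\sqrt{mT\log K}$ |

We do not dominate earlier work in every respect. For general distributions our stochastic bound is of order $\log^2T$, while the reduction of Kuroki et al. (2024) gives order $\log T$ with a known, nondegenerate covariance. Our bound is no larger in order as long as $\log T\le dK\log K$. Also, our running time is polynomial in $K$, whereas van Erven et al. (2025) need only a linear optimization oracle.

Several ingredients come from earlier work.

- The analysis at an independent "ghost" context is due to Neu and Olkhovskaya (2020).
- Freezing the observation distribution during an epoch, while the policy moves, is due to Schneider and Zimmert (2023). They solved the adversarial problem, up to logarithmic factors, when the features are standard basis vectors.
- Adding the query point to the Gram matrix is due to Vovk (2001) and Azoury and Warmuth (2001). The leave-one-out use of leverage scores goes back to Forster and Warmuth (2002). Leverage-type bonuses that offset bias appear in Luo et al. (2021) and Liu et al. (2023).
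- Our Tsallis entropy with exponent near one and our learning-rate rule adapt the stability–penalty matching of Ito et al. (2024).
- The self-bounding technique is due to Wei and Luo (2018) and Zimmert and Seldin (2021). The refined logarithm in Corollary 4.3 has the form found by Masoudian and Seldin (2021) for multi-armed bandits.

Three steps are new. We analyze least squares under changing coefficients through a random permutation. We control the dependence between the policy and the estimate by a third-order expansion. Finally, we choose the block lengths adaptively.

## 2 Problem Setting

There are $T$ rounds, $K\ge2$ arms, a context space $\mathcal X$, and a known feature map $\phi:\mathcal X\times[K]\to\mathbb R^m$. We assume $T\ge m$, since otherwise every algorithm has regret at most $2T\le 2m$. All maps are measurable. Inequalities, absolute values and squares of vectors are taken coordinatewise.

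**Policy.** Let $\mathcal P$ be the probability simplex on $[K]$. A policy is a map $\pi:\mathcal X\to\mathcal P$, with coordinates $\pi(a\mid x)$.

**Procedure in a trial.** Let $\mathcal F_t$ contain everything up to the end of round $t$, including the decision-maker's random draws. Round $t$ proceeds as follows.

1. The environment fixes an $\mathcal F_{t-1}$-measurable vector $\theta_t\in\mathbb R^m$, hidden from the decision-maker.
2. A context $X_t\sim\mathcal D$ is drawn independently of $\mathcal F_{t-1}$ and revealed.
3. The decision-maker draws $A_t\sim\pi_t(X_t)$, where $\pi_t$ is computed from its past observations.
4. It incurs and observes a loss $\ell_t\in[-1,1]$.

**Assumption 2.1 (Contextual distribution).** The distribution $\mathcal D$ is arbitrary, and we work in one of two models.

- **(U)** $\mathcal D$ is unknown and is seen only through $X_1,X_2,\dots$. The vectors $\theta_1,\dots,\theta_T$ are fixed before play.
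- **(S)** A simulator supplies independent samples from $\mathcal D$. The vectors $\theta_t$ may be chosen adaptively.

The next assumption is optional and only sharpens a logarithm.

**Assumption 2.2 (Finite support).** The set $\mathcal X$ is finite and known. A number $L\le T/m$ is known such that $\mathcal D(\{x\})\ge1/L$ for all $x\in\mathcal X$.

When Assumption 2.2 is not used, we set $L=T/m$. In both cases we define
$$\Lambda=2+\log(KL),\qquad \varepsilon=1/\Lambda\le 1/2 .$$

### 2.1 Linear Contextual Bandits

**Assumption 2.3 (Linear models).** Let $\mu_t(a,x)=\langle\phi(x,a),\theta_t\rangle$. Then $|\mu_t(a,x)|\le1$ for all $a$ and $x$. Given $\mathcal F_{t-1}$, $X_t$, and the random draws that produce $A_t$, the mean of $\ell_t$ is $\mu_t(A_t,X_t)$.

We write $\mu_t(x)=(\mu_t(a,x))_{a\in[K]}$. To recover the model of Kato and Ito (2023), take $\phi(x,a)=\mathbf e_a\otimes x\in\mathbb R^{dK}$ and rescale the losses to $[-1,1]$.

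### 2.2 Regret

The regret is
$$R_T=\sup_{\rho:\mathcal X\to[K]}\mathbb E\sum_{t=1}^T\big(\mu_t(A_t,X_t)-\mu_t(\rho(X_t),X_t)\big).$$
Let $X_0\sim\mathcal D$ be independent of everything else. For $\rho:\mathcal X\to[K]$, the expected number of disagreements with $\rho$ is
$$\overline Q(\rho)=\mathbb E\sum_{t=1}^T\big(1-\pi_t(\rho(X_0)\mid X_0)\big).$$

### 2.3 Adversarial Regime with a Self-Bounding Constraint

**Definition 2.4.** Let $\Delta_*\in(0,1]$ and $C\ge0$. The $(\Delta_*,C,T)$ self-bounding constraint holds if $R_T\ge\Delta_*\overline Q(\rho)-C$ for some $\rho:\mathcal X\to[K]$.

Kato and Ito (2023) use this condition with $\rho$ equal to the optimal policy.

**Example (Stochastic and corrupted environments).** Fix $\theta_0$, with mean losses $\mu_0$ and best arm $a^*(x)$. Let
$$\Delta(x)=\min_{a\ne a^*(x)}\mu_0(a,x)-\mu_0(a^*(x),x).$$
Suppose that $\Delta(X_0)\ge\Delta_*$ almost surely and that $\mathbb E\sum_t\sup_{a,x}|\mu_t(a,x)-\mu_0(a,x)|\le C/2$. Comparing with $\rho=a^*$ shows that Definition 2.4 holds. The stochastic environment is the case $C=0$.

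## 3 Algorithm

**Loss estimator.** Take data $(z_1,y_1),\dots,(z_n,y_n)\in\mathbb R^m\times[-1,1]$, of which the first $\tau$ pairs come from real rounds. For a query $z=\phi(x,a)$, define
$$V=zz^\top+\sum_{i=1}^nz_iz_i^\top,\qquad h(z)=z^\top V^+z,\qquad Y(z)=n\,z^\top V^+\sum_{i=1}^ny_iz_i,$$
where $V^+$ is the pseudoinverse. We estimate the cumulative loss of the $\tau$ real rounds by
$$g_{n,\tau}(a,x)=\operatorname{clip}_{[-2n,2n]}\big(Y(z)\big)-2\tau h(z).\tag{1}$$
We write $g_{n,\tau}(x)\in\mathbb R^K$ for the vector of these estimates and set $g_{0,0}=0$. Since $0\le h(z)\le1$, we always have $\|g_{n,\tau}(x)\|_\infty\le4n$.

**Regularizer.** For $q\in\mathcal P$, $G\in\mathbb R^K$ and $\beta>0$, define
$$H(q)=\frac{\sum_aq_a^{1-\varepsilon}-1}{\varepsilon(1-\varepsilon)},\qquad \Phi_\beta(G)=\min_{q\in\mathcal P}\big\{\langle q,G\rangle-\beta H(q)\big\},\qquad \delta(q)=1-\max_aq_a .$$
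Let $q_\beta(G)$ be the minimizer. The Tsallis entropy $H$ is concave and vanishes at the vertices of $\mathcal P$. Since $\varepsilon\log K\le1$,
$$0\le H(q)\le\frac{K^\varepsilon-1}{\varepsilon(1-\varepsilon)}\le4\log K.\tag{2}$$

**Blocks.** Block $b$ starts with a function $G_b:\mathcal X\to\mathbb R^K$ and a number $\beta_b$. Its snapshot policy is $p_b(x)=q_{\beta_b}(G_b(x))$. Define
$$u_b=\begin{cases}\max\{m/T,\ \max_x\delta(p_b(x))\}&\text{under Assumption 2.2,}\\ 1&\text{otherwise,}\end{cases}\qquad n_b=\Big\lfloor\frac{\beta_b}{20\,u_b^{\varepsilon}}\Big\rfloor .\tag{3}$$
The block contains $\tau_b$ real rounds. In model (U), $\tau_b$ is the smaller of $n_b$ and the number of remaining rounds. In model (S), $\tau_b=1$. The *weight* of the block is $w_b=\tau_b/n_b$.

**Algorithm 1: `BoBW-BlockFTRL`.** Set $G_1=0$ and $\beta_1=20m\Lambda/\log K$. For $b=1,2,\dots$, while rounds remain:

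1. Compute $n_b$ and $\tau_b$, and start an empty data set.
2. For $i=1,\dots,\tau_b$, with $t$ the current round:
   - Set $\pi_t(x)=q_{\beta_b}\big(G_b(x)+g_{i-1,i-1}(x)\big)$, using the first $i-1$ pairs of this block.
   - Observe $x_i:=X_t$ and toss a fair coin.
   - On heads, play $A_t\sim p_b(X_t)$ and record $(z_i,y_i)=(\phi(X_t,A_t),\ell_t)$.
   - On tails, play $A_t\sim2\pi_t(X_t)-p_b(X_t)$ and record $(z_i,y_i)=(0,0)$.
3. For $i=\tau_b+1,\dots,n_b$, draw $x_i\sim\mathcal D$ and $a_i\sim p_b(x_i)$, and toss a fair coin. Record $(z_i,y_i)=(\phi(x_i,a_i),0)$ on heads and $(0,0)$ on tails.
4. Set $G_{b+1}=G_b+g_{n_b,\tau_b}$ and
$$Z_b=\frac{\beta_b}{n_b}\sum_{i=1}^{n_b}H(p_b(x_i)),\qquad W_b=160\Lambda+\frac{Z_b}m,\qquad\beta_{b+1}=\beta_b\Big(1+\frac{w_b}{W_b}\Big).\tag{4}$$

In model (U), Step 3 is empty except possibly after round $T$. At that point Steps 3 and 4 serve only the analysis, so no simulator is used.

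By Lemma 4.6(i) below, $2\pi_t(x)-p_b(x)\in\mathcal P$. Hence Step 2 is well defined and $A_t\sim\pi_t(X_t)$. Since $\beta_b\ge20$ and $u_b\le1$, we have $n_b\ge1$ and
$$\beta_b\le40\,n_bu_b^\varepsilon\le40\,n_b.\tag{5}$$

**Computation.** Each block is stored through $\sum_iz_iz_i^\top$, $\sum_iy_iz_i$, $n_b$ and $\tau_b$. Evaluating $G_b(x)$ takes $O(bKm^3)$ arithmetic operations. Evaluating $q_\beta$ requires solving one monotone scalar equation, as is usual for Tsallis entropy. By (3)–(5), $\beta_b\le\beta_1+T$ and $n_b\le\beta_b\sqrt T$. Under Assumption 2.2 we also have $|\mathcal X|\le T$. The total cost is therefore polynomial in $m$, $K$ and $T$.

## 4 Regret Analysis

Throughout, Assumptions 2.1 and 2.3 hold, and $O(\cdot)$ hides only absolute constants.

**Theorem 4.1 (General regret bounds).** *In either model (U) or (S), Algorithm 1 satisfies*
$$R_T=O\big(m\Lambda+\sqrt{mT\log K}\big).\tag{6}$$
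*Moreover, for every $\rho:\mathcal X\to[K]$ and every $s\in[m,T]$,*
$$R_T=O\Big(D_s+\sqrt{D_s\big(\overline Q(\rho)+s\big)}\Big),\qquad D_s=m\Lambda\log\frac{2T}s .\tag{7}$$

The parameters $\rho$ and $s$ occur only in the analysis. The following corollaries therefore require no knowledge of the environment.

**Corollary 4.2 (Adversarial environment).** *Algorithm 1 satisfies $R_T=O(\sqrt{mT\log K})$. If $\|\phi(x,a)\|_2\le1$ and $\|\theta_t\|_2\le\sqrt m$, then a polynomial-time preprocessing of the arms gives*
$$R_T=O\big(\min\{\sqrt{mT\log K},\ m\sqrt{T\log(2T)}\}\big).$$

*Proof.* If $T<m\log K$, then $R_T\le2T\le2\sqrt{mT\log K}$. Otherwise,
$$m\Lambda\le m\log K+m\big(2+\log(T/m)\big)\le\sqrt{mT\log K}+2\sqrt{mT},$$
and (6) gives the first claim.

For the second claim, greedily select at each context a maximal $(T\sqrt m)^{-1}$-separated subset of the $K$ features. By a volume bound, it has at most $K'=\min\{K,\lfloor(3T\sqrt m)^m\rfloor\}$ elements. Run the algorithm on these $K'$ arms, repeating arms if necessary. The restriction increases the total loss of the best policy by at most $1$. ∎

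**Corollary 4.3 (Self-bounding constraint).** *Under Definition 2.4,*
$$R_T=O\Big(\frac D{\Delta_*}+\sqrt{\frac{CD}{\Delta_*}}\Big),\qquad D=m\Lambda\log\Big(2\max\Big\{1,\frac{\Delta_*^2T}{m+\Delta_*C}\Big\}\Big).$$
*Here $\Lambda=O(\log(KT))$ for every $\mathcal D$, and $\Lambda=O(\log(KL))$ under Assumption 2.2.*

*Proof.* We may assume $R_T>0$. Take $s=\min\{T,\ m/\Delta_*^2+C/\Delta_*\}$, so that $D_s=D\ge m$. The constraint gives $\overline Q(\rho)+s\le(R_T+2C)/\Delta_*+m/\Delta_*^2$. By (7), for an absolute constant $c$,
$$R_T\le c\Big(\frac D{\Delta_*}+\sqrt{\frac{CD}{\Delta_*}}+\sqrt{\frac{DR_T}{\Delta_*}}\Big).$$
Now use $c\sqrt{DR_T/\Delta_*}\le R_T/2+c^2D/(2\Delta_*)$ and rearrange. ∎

The next corollary extends the margin bound of Kato and Ito (2025) from finitely supported distributions to arbitrary unknown ones.

**Corollary 4.4 (Margin condition).** *Let $\theta_t=\theta_0$ for all $t$. Suppose that, for some $\gamma,\Delta_*>0$, we have $\mathbb P(\Delta(X_0)\le r)\le(r/\Delta_*)^\gamma$ for all $r>0$. With $D=m\Lambda\log(2T/m)$,*
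$$R_T=O\Big(D+\Delta_*^{-\frac\gamma{2+\gamma}}D^{\frac{1+\gamma}{2+\gamma}}T^{\frac1{2+\gamma}}\Big).$$

*Proof.* Splitting according to whether $\Delta(X_0)>r$ gives $\overline Q(a^*)\le R_T/r+T(r/\Delta_*)^\gamma$. Apply (7) with $s=m$ and absorb $R_T$ as above. This gives $R_T=O\big(D+D/r+\sqrt{DT(r/\Delta_*)^\gamma}\big)$. Choose $r=(D\Delta_*^\gamma/T)^{1/(2+\gamma)}$. ∎

### 4.1 Preliminaries for the Proof of Theorem 4.1

Let $\mathbb E_b$ denote expectation conditional on everything before block $b$. The quantities $G_b,\beta_b,p_b,n_b,\tau_b$ are fixed under $\mathbb E_b$. In both models, so are the vectors $\theta_t$ of the block's real rounds. Let $M_i(x)\in\mathbb R^K$ be the sum of $\mu_t(x)$ over the first $i$ rounds of the block.

**Estimation error.** The first lemma is proved in Appendix A.

**Lemma 4.5.** *Fix a block $b$. Let either $(n,\tau)=(n_b,\tau_b)$ or $1\le n=\tau\le\tau_b$, and put $\xi(x)=g_{n,\tau}(x)-M_\tau(x)$. Then $\mathbb E_b\,\xi(x)\le0$ for every $x$, and*
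$$\int\big\langle p_b(x),|\mathbb E_b\,\xi(x)|\big\rangle\,d\mathcal D(x)\le\frac{8m\tau}n,\qquad\int\big\langle p_b(x),\mathbb E_b[\xi(x)^2]\big\rangle\,d\mathcal D(x)\le28m\tau .$$

**Bounding the stability term.** Within a block, the estimation errors do not form a martingale. We therefore compare the algorithm with FTRL run on the block's true losses. This requires three derivatives of $\Phi_\beta$, which Appendix B bounds as follows.

**Lemma 4.6.** *The function $\Phi_\beta$ is smooth, with $\nabla\Phi_\beta=q_\beta$. Let $p=q_\beta(G)$, $u\ge\delta(p)$ and $0<n\le\beta/(20u^\varepsilon)$. On the cube $\{G':\|G'-G\|_\infty\le4n\}$:*

*(i) $p/2\le q_\beta(G')\le2p$.*

*(ii) For all $v,f\in\mathbb R^K$ with $\|f\|_\infty\le1$,*
$$|\nabla^2\Phi_\beta[v,f]|\le\frac{\langle p,|v|\rangle}{3n},\qquad|\nabla^2\Phi_\beta[v,v]|\le\frac{\langle p,v^2\rangle}{3n},\qquad|\nabla^3\Phi_\beta[v,v,f]|\le\frac{\langle p,v^2\rangle}{14n^2}.$$

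*(iii) If $\beta'\ge\beta$, then $q_{\beta'}(G')\le(\beta'/\beta)^\Lambda q_\beta(G')$.*

Appendix C combines these two lemmas into a bound for one block.

**Lemma 4.7.** *For every block $b$,*
$$\mathbb E_b\sum_{t\in\text{block }b}\mu_t(A_t,X_t)\le\mathbb E_b\big[\Phi_{\beta_b}(G_{b+1}(X_0))-\Phi_{\beta_b}(G_b(X_0))\big]+25\,mw_b .$$

**Bounding the penalty term.** Rule (4) makes the cost of increasing $\beta_b$ of the same order. The proof is in Appendix D.

**Lemma 4.8.** *For every block $b$, $\ \mathbb E_b\big[(\beta_{b+1}-\beta_b)H(p_{b+1}(X_0))\big]\le3\,mw_b$.*

### 4.2 Proof of Theorem 4.1

Let $B\le T$ be the number of blocks, and define
$$N=\sum_{b=1}^Bw_b,\qquad U=\frac1m\sum_{b=1}^Bw_bZ_b .$$
Whether block $b$ exists is determined before it starts, and all quantities below are bounded. Conditional inequalities may therefore be summed over the blocks.

**Lemma 4.9.** $R_T\le80m\Lambda+28m\,\mathbb EN$.

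*Proof.* Fix $\rho$ and $x$, and omit the argument $x$ from $G_b$ and $p_b$. Telescoping gives
$$\sum_{b=1}^B\big[\Phi_{\beta_b}(G_{b+1})-\Phi_{\beta_b}(G_b)\big]=\Phi_{\beta_{B+1}}(G_{B+1})-\Phi_{\beta_1}(0)+\sum_{b=1}^B\big[\Phi_{\beta_b}(G_{b+1})-\Phi_{\beta_{b+1}}(G_{b+1})\big].$$
We bound the three terms on the right.

- Evaluating the objective at the vertex $\rho(x)$ gives $\Phi_{\beta_{B+1}}(G_{B+1})\le G_{B+1}(\rho(x),x)$.
- By (2), $-\Phi_{\beta_1}(0)\le4\beta_1\log K=80m\Lambda$.
- Evaluating the objective of $\Phi_{\beta_b}(G_{b+1})$ at $p_{b+1}$ bounds the $b$-th summand by $(\beta_{b+1}-\beta_b)H(p_{b+1})$.

Set $x=X_0$ and apply Lemmas 4.7 and 4.8 to obtain
$$\mathbb E\sum_t\mu_t(A_t,X_t)\le\mathbb E\,G_{B+1}(\rho(X_0),X_0)+80m\Lambda+28m\,\mathbb EN .$$
By the first claim of Lemma 4.5, $\mathbb E\,G_{B+1}(\rho(X_0),X_0)\le\mathbb E\sum_t\mu_t(\rho(X_0),X_0)$. The right side equals $\mathbb E\sum_t\mu_t(\rho(X_t),X_t)$, because $X_t$ is independent of $\theta_t$. ∎

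It remains to bound the total weight $N$. The following lemma holds on every sample path and is proved in Appendix E.

**Lemma 4.10.** *We have $N\le52\sqrt{T\log K/m}$. For $s\in[m,T]$ and $J=\log(2T/s)$, we also have*
$$N\le52\sqrt{s\log K/m}+320\Lambda J+\sqrt{2JU}.$$

**Lemma 4.11.** *For every $\rho$, $\ m\,\mathbb EU\le480\Lambda\big(\overline Q(\rho)+m\big)$.*

*Proof.* Let $\bar\delta_b=\mathbb E_b\,\delta(p_b(X_0))$. Both cases of (3) satisfy $u_b\le L(\bar\delta_b+m/T)$. In the definition of $H$, bound the largest coordinate by $1$ and apply Hölder's inequality to the others. This gives $H(q)\le2\Lambda K^\varepsilon\delta(q)^{1-\varepsilon}$. By (5), Jensen's inequality, and $(KL)^\varepsilon\le e<3$,
$$\mathbb E_b[w_bZ_b]=w_b\beta_b\,\mathbb E_bH(p_b(X_0))\le80\Lambda\tau_b(Ku_b)^\varepsilon\,\bar\delta_b^{\,1-\varepsilon}\le240\Lambda\tau_b\Big(\bar\delta_b+\frac mT\Big).$$
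For each round $t$ of the block, Lemma 4.6(i) gives
$$\delta(p_b(x))\le\sum_{a\ne\rho(x)}p_b(a\mid x)\le2\big(1-\pi_t(\rho(x)\mid x)\big).$$
Thus $\mathbb E\sum_b\tau_b\bar\delta_b\le2\overline Q(\rho)$. Since $\sum_b\tau_b=T$, the claim follows. ∎

*Proof of Theorem 4.1.* Lemma 4.9 and the first bound of Lemma 4.10 give (6). The second bound of Lemma 4.10, Jensen's inequality and Lemma 4.11 give
$$R_T=O\Big(m\Lambda+\sqrt{ms\log K}+m\Lambda J+\sqrt{m\Lambda J\big(\overline Q(\rho)+m\big)}\Big).$$
Since $J\ge\log2$, $\log K\le\Lambda$ and $m\le s$, this implies (7). ∎

## 5 Conclusion

Knowledge of the context distribution is not needed for minimax-optimal adversarial regret in linear contextual bandits, nor for a BoBW guarantee. A single polynomial-time algorithm attains $O(\sqrt{mT\log K})$ regret against oblivious adversaries and $O(m\log(KT)\log T/\Delta_*)$ regret in stochastic environments. Its dependence on the corruption level is of order $\sqrt C$.

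Three questions remain open. The first is whether $\log(KT)$ can be replaced by $\log K$ for every distribution. The second is whether the optimal rate is attainable against an adaptive adversary without a simulator, since Lemma 4.5 needs the coefficients of a block to be fixed in advance. The third is whether that rate is attainable with only a linear optimization oracle, since the estimator (1) is not linear in the feature vector.

## Appendix A: Proof of Lemma 4.5

We use the variance formula of Hoeffding (1951). For a real $n\times n$ array $(a_{ij})$ with $n\ge2$ and a uniformly random permutation $\sigma$,
$$\operatorname{Var}\sum_ia_{i\sigma(i)}=\frac1{n-1}\sum_{i,j}(a_{ij}-a_{i\cdot}-a_{\cdot j}+a_{\cdot\cdot})^2\le\frac2n\sum_{i,j}a_{ij}^2,\tag{8}$$
where dots denote averages. The inequality holds because double centering is an orthogonal projection. For $n=1$ the variance is zero, so the final bound still holds.

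All probabilities below are conditional on the past of block $b$.

**Step 1: the law of the data.** Let $\nu$ be the equal mixture of the point mass at $0$ and the law of $\phi(X,A)$, where $X\sim\mathcal D$ and $A\sim p_b(X)$. Whatever happened in steps $1,\dots,i-1$ of the block, $z_i$ has law $\nu$. Hence $z_1,\dots,z_n$ are i.i.d., and $(z_{i+1},\dots,z_n)$ is independent of everything up to step $i$.

For $i\le\tau$, let $\vartheta_i$ be the coefficient vector of the $i$-th round of the block. For $i>\tau$, let $\vartheta_i=0$. These vectors are deterministic, and $|\langle z_j,\vartheta_i\rangle|\le1$ for all $i,j$.

Put $\eta_i=y_i-\langle z_i,\vartheta_i\rangle$, which is zero for $i>\tau$. Assumption 2.3 and the independence just noted give
$$\mathbb E[\eta_i\mid z_1,\dots,z_n,\eta_1,\dots,\eta_{i-1}]=0 .$$
Given $z_1,\dots,z_n$, the $\eta_i$ are therefore centered and uncorrelated. Their variances are at most $1$, because $|y_i|\le1$.

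**Step 2: conditioning on the unordered sample.** Fix $z=\phi(x,a)$. Write $h=h(z)$, $Y=Y(z)$ and $M=\sum_i\langle z,\vartheta_i\rangle$. Then $M$ is the $a$-th coordinate of $M_\tau(x)$, and $|M|\le\tau$.

Condition on the multiset $\mathcal S=\{\zeta_1,\dots,\zeta_n\}$ of the $z_i$. Then $z_i=\zeta_{\sigma(i)}$ for a uniform permutation $\sigma$, with ties broken by independent randomization. The quantities $V$, $h$ and $c_j:=z^\top V^+\zeta_j$ are functions of $\mathcal S$. Since $z$ lies in the range of $V$,
$$\sum_jc_j\zeta_j=(V-zz^\top)V^+z=(1-h)z,\qquad\sum_jc_j^2=z^\top V^+(V-zz^\top)V^+z=h(1-h).\tag{9}$$
With $a_{ij}=nc_j\langle\zeta_j,\vartheta_i\rangle$, we have
$$Y=\sum_{i=1}^na_{i\sigma(i)}+n\sum_{i=1}^\tau c_{\sigma(i)}\eta_i .$$
The first identity in (9) gives
$$\mathbb E[Y\mid\mathcal S]=\frac1n\sum_{i,j}a_{ij}=(1-h)M.\tag{10}$$

Given $\mathcal S$, the two sums in $Y$ are uncorrelated. At most $\tau$ rows of $(a_{ij})$ are nonzero, so $\sum_{i,j}a_{ij}^2\le n^2\tau h(1-h)$. By (8), the first sum has variance at most $2n\tau h(1-h)$. The second has variance at most $n^2\cdot\frac\tau n\sum_jc_j^2=n\tau h(1-h)$. Therefore
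$$\mathbb E[(Y-M)^2\mid\mathcal S]\le3n\tau h(1-h)+\tau^2h^2\le3n\tau h.\tag{11}$$

**Step 3: clipping and the bonus.** Let $\bar Y$ be the clipped value of $Y$. Since $|M|\le n$, we have $|\bar Y-M|\le|Y-M|$ and
$$|Y-\bar Y|\le(|Y-M|-n)_+\le\frac{(Y-M)^2}{4n}.$$
By (10) and (11), $|\mathbb E[\bar Y\mid\mathcal S]-M|\le\tau h+\frac34\tau h\le2\tau h$. The $a$-th coordinate of $\xi(x)$ is $\xi_a=\bar Y-2\tau h-M$. Hence
$$-4\tau h\le\mathbb E[\xi_a\mid\mathcal S]\le0,\qquad\mathbb E[\xi_a^2\mid\mathcal S]\le6n\tau h+8\tau^2h^2\le14n\tau h.\tag{12}$$

**Step 4: the average leverage.** Let $z_0\sim\nu$ be independent of the data, and let $V_0=\sum_{i=0}^nz_iz_i^\top$. By exchangeability,
$$\mathbb E\,h(z_0)=\frac{\mathbb E\operatorname{tr}(V_0^+V_0)}{n+1}\le\frac mn .$$
Since $h(0)=0$, the definition of $\nu$ gives
$$\int\sum_ap_b(a\mid x)\,\mathbb E\,h(\phi(x,a))\,d\mathcal D(x)=2\,\mathbb E\,h(z_0)\le\frac{2m}n .$$
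Taking expectations in (12) and averaging over $(x,a)$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4.6

The minimizer $q=q_\beta(G')$ is interior and satisfies
$$q_a=\Big(\frac{\beta\Lambda}{G'_a+\lambda}\Big)^{\Lambda},\tag{13}$$
where $\lambda>-\min_aG'_a$ is the unique value for which $\sum_aq_a=1$. The implicit function theorem gives smoothness, and the envelope theorem gives $\nabla\Phi_\beta=q_\beta$. The value $\lambda$ increases with $\beta$, so (13) proves (iii).

Put $\omega_a=q_a^{1+\varepsilon}$, $\delta=\delta(q)$ and $\kappa=\delta^\varepsilon/\beta$. For $f\in\mathbb R^K$, let $\bar f=\sum_a\omega_af_a/\sum_a\omega_a$. Differentiating (13) in the direction $f$ and using $\sum_a\dot q_a=0$ gives
$$\dot q_a=-\omega_a(f_a-\bar f)/\beta .$$
We claim that
$$|\dot q_a|\le2\kappa\|f\|_\infty\,q_a.\tag{14}$$
This is immediate if $q_a\le\delta$. Otherwise $q_a$ is the largest coordinate, so $\sum_{a'\ne a}\omega_{a'}\le\delta^{1+\varepsilon}$. Then
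$$\omega_a|f_a-\bar f|\le2\|f\|_\infty\,\delta^{1+\varepsilon}\le2\|f\|_\infty\,\delta^\varepsilon q_a,$$
which proves (14).

*Proof of (i).* Follow the segment from $G$ to $G'$, parametrized by $[0,1]$. As long as $q\le2p$, we have $\delta(q)\le2\delta(p)\le2u$, and thus
$$\kappa\le\frac{\sqrt2\,u^\varepsilon}\beta\le\frac{\sqrt2}{20n}\le\frac1{14n}.\tag{15}$$
By (14), each $\log q_a$ then changes at rate at most $2\cdot4n/(14n)=4/7<\log2$. So no ratio $q_a/p_a$ can reach $2$ or $1/2$. This proves (i) and shows that (15) holds on the whole cube.

*Proof of (ii).* By (14), (15) and (i),
$$|\nabla^2\Phi_\beta[v,f]|=|\langle v,\dot q\rangle|\le4\kappa\langle p,|v|\rangle\le\frac{\langle p,|v|\rangle}{3n}.$$
Next,
$$-\nabla^2\Phi_\beta[v,v]=\frac1\beta\sum_a\omega_a(v_a-\bar v)^2=\frac1\beta\min_{c\in\mathbb R}\sum_a\omega_a(v_a-c)^2.\tag{16}$$
If $q_a\le\delta$ for all $a$, the choice $c=0$ bounds (16) by $\kappa\langle q,v^2\rangle$. Otherwise the largest coordinate $a_0$ has $q_{a_0}>\delta$, and the choice $c=v_{a_0}$ bounds (16) by
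$$2\kappa\Big(\sum_{a\ne a_0}q_av_a^2+\delta v_{a_0}^2\Big)\le2\kappa\langle q,v^2\rangle .$$
In both cases, (16) is at most $4\kappa\langle p,v^2\rangle\le\langle p,v^2\rangle/(3n)$.

Finally, differentiate (16) in the direction $f$. The derivative of $\bar v$ contributes nothing, because $\sum_a\omega_a(v_a-\bar v)=0$. By (14), $|\dot\omega_a|\le2(1+\varepsilon)\kappa\,\omega_a\le3\kappa\,\omega_a$. Hence
$$|\nabla^3\Phi_\beta[v,v,f]|\le3\kappa\,|\nabla^2\Phi_\beta[v,v]|\le\frac{\langle p,v^2\rangle}{14n^2}.\qquad∎$$

## Appendix C: Proof of Lemma 4.7

Fix $x$. Write $\Phi=\Phi_{\beta_b}$, $G=G_b(x)$, $p=p_b(x)$, $n=n_b$, $\tau=\tau_b$ and $M_i=M_i(x)$. Let $f_i=M_i-M_{i-1}$, so that $\|f_i\|_\infty\le1$. All of these are fixed under $\mathbb E_b$. Define the errors
$$\xi_i=g_{i,i}(x)-M_i\quad(0\le i<\tau),\qquad\xi=g_{n,\tau}(x)-M_\tau .$$
By (3), Lemma 4.6 applies with $u=u_b$. Every point at which $\Phi$ is evaluated below lies in the cube of that lemma.

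Let $t$ be the $i$-th round of the block, so that $\pi_t(x)=\nabla\Phi(G+M_{i-1}+\xi_{i-1})$. Expand $\langle\nabla\Phi(\cdot),f_i\rangle$ around $G+M_{i-1}$. This point is deterministic, so the expectation of the linear term involves only $\mathbb E_b\xi_{i-1}$. Lemma 4.6(ii) gives
$$\mathbb E_b\langle\pi_t(x),f_i\rangle\le\langle\nabla\Phi(G+M_{i-1}),f_i\rangle+\frac{\langle p,|\mathbb E_b\xi_{i-1}|\rangle}{3n}+\frac{\langle p,\mathbb E_b[\xi_{i-1}^2]\rangle}{28n^2}.\tag{17}$$
Expanding $\Phi$ around the same point gives
$$\langle\nabla\Phi(G+M_{i-1}),f_i\rangle\le\Phi(G+M_i)-\Phi(G+M_{i-1})+\frac1{6n}.\tag{18}$$
Finally, $G_{b+1}(x)=G+M_\tau+\xi$. Expanding $\Phi$ around $G+M_\tau$ and using $0\le\nabla\Phi\le2p$ gives
$$\Phi(G+M_\tau)\le\mathbb E_b\Phi(G_{b+1}(x))+2\langle p,|\mathbb E_b\xi|\rangle+\frac{\langle p,\mathbb E_b[\xi^2]\rangle}{6n}.\tag{19}$$

Sum (17) and (18) over $i\le\tau$, apply (19), and integrate over $x\sim\mathcal D$. Since $X_t$ is independent of $(\pi_t,\theta_t)$, the left side becomes $\mathbb E_b\sum_t\mu_t(A_t,X_t)$.

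The error terms of (17) vanish for $i=1$. For $i\ge2$, Lemma 4.5 with both parameters equal to $i-1$ bounds their integral by
$$\frac{8m}{3n}+\frac{28m(i-1)}{28n^2}\le\frac{11m}{3n}.$$
The same lemma bounds the integral of the error terms of (19) by $(16+\frac{14}3)\,m\tau/n$. The total error is at most
$$\Big(\frac{11}3+\frac16+16+\frac{14}3\Big)\frac{m\tau}n\le25\,mw_b.\qquad∎$$

## Appendix D: Proof of Lemma 4.8

By (4), $(\beta_{b+1}/\beta_b)^\Lambda\le e^{1/160}\le3/2$. Parts (i) and (iii) of Lemma 4.6 then give $p_{b+1}(x)\le3p_b(x)$. Thus $p_b(x)=\frac13p_{b+1}(x)+\frac23r$ for some $r\in\mathcal P$. Since $H$ is concave and nonnegative, $H(p_{b+1}(x))\le3H(p_b(x))$.

Put $c=160m\Lambda$, so that $\beta_{b+1}-\beta_b=mw_b\beta_b/(c+Z_b)$. Under $\mathbb E_b$, the context $X_0$ is independent of $Z_b$, and $\mathbb E_bZ_b=\beta_b\,\mathbb E_bH(p_b(X_0))$. Hence
$$\mathbb E_b\big[(\beta_{b+1}-\beta_b)H(p_{b+1}(X_0))\big]\le3mw_b\;\mathbb E_b[Z_b]\;\mathbb E_b\Big[\frac1{c+Z_b}\Big].$$
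Write $Z_b=\sum_iZ_{b,i}$ with $Z_{b,i}=(\beta_b/n_b)H(p_b(x_i))$. These terms are conditionally independent. They are positive because $p_b(x_i)$ is interior, and they are at most $160\log K\le c$ by (2) and (5). Therefore
$$\mathbb E_b[Z_{b,i}]\;\mathbb E_b\Big[\frac1{c+Z_b}\Big]\le\mathbb E_b[Z_{b,i}]\;\mathbb E_b\Big[\frac1{c+Z_b-Z_{b,i}}\Big]=\mathbb E_b\Big[\frac{Z_{b,i}}{c+Z_b-Z_{b,i}}\Big]\le\mathbb E_b\Big[\frac{Z_{b,i}}{Z_b}\Big].$$
Summing over $i$ gives $\mathbb E_b[Z_b]\,\mathbb E_b[1/(c+Z_b)]\le1$. ∎

## Appendix E: Proof of Lemma 4.10

By (2), (4) and the choice of $\beta_1$,
$$\frac{W_b}{\beta_b}\le\frac{160\Lambda}{\beta_1}+\frac{4\log K}m=\frac{12\log K}m .$$
Hence $\beta_{b+1}-\beta_b\ge mw_b/(12\log K)$. Since $w_b\le1$ and $\beta_1\ge m/(12\log K)$,
$$\beta_b\ge\frac m{12\log K}\sum_{j\le b}w_j.\tag{20}$$

Let $k=\sqrt{s\log K/m}$. Call block $b$ *early* if $\beta_b\le km/\log K$, *late* if $\beta_b\ge T/k$, and *middle* if it is neither. The ratio of the second threshold to the first is $T/s$.

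By (20), the early blocks have total weight at most $12k$. By (5), a late block has $w_b\le40\tau_b/\beta_b\le40k\tau_b/T$. The late blocks therefore have total weight at most $40k$. For $s=T$ there are no middle blocks, which proves the first claim.

For general $s$, let $N'$ be the total weight of the middle blocks. They are consecutive, because $\beta_b$ is increasing. Using $y\le2\log(1+y)$ for $y\in[0,1]$, together with $\beta_{b+1}\le2\beta_b$, we get
$$\sum_{b\text{ middle}}\frac{w_b}{W_b}\le2\sum_{b\text{ middle}}\log\frac{\beta_{b+1}}{\beta_b}\le2\log\frac{2T}s=2J .$$
The Cauchy–Schwarz inequality now gives
$$(N')^2\le\Big(\sum_{b\text{ middle}}\frac{w_b}{W_b}\Big)\Big(\sum_{b\text{ middle}}w_bW_b\Big)\le2J\,(160\Lambda N'+U).$$
Thus $N'\le320\Lambda J+\sqrt{2JU}$. Since $N\le52k+N'$, the second claim follows. ∎
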